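\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amssymb,amsmath,amsthm,booktabs}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage[semicolon]{natbib}

\theoremstyle{plain}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Q}{\mathcal{Q}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\sgn}{sgn}

\title{On the price of additivity in ranking from paired comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A ranking method is result consistent if an order of two objects found in two tournaments with the same schedule survives their addition. The paper determines, up to constant factors, how accurate such a method can be on every connected schedule of $n\ge3$ objects. Matches are independent and follow a smooth nonlinear model, such as that of Bradley and Terry or of Thurstone, with strengths in a bounded interval. The constants depend only on the model, and no other axiom is imposed.

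For independent uniform strengths, the least expected share of misranked pairs has the order of an explicit index of the schedule. If every object meets $d\le n/2$ opponents, $m$ times each, this order is $1/\sqrt d$ however large $m$ is, and the plain score attains it. Under unlimited replication of the schedule, the smallest threshold above which all differences of strength can be detected has order $1-1/\gamma^*$, where $\gamma^*$ is the fractional domination number of the comparison graph. Hence a result consistent method can converge to the true ranking if and only if some object meets all the others. The Bradley--Terry maximum likelihood ranking is result consistent exactly on product schedules and stars.

\medskip\noindent
\textbf{\emph{JEL} classification number}: C44, D71

\smallskip\noindent
\textbf{\emph{AMS} classification number}: 62J15, 91B14, 05C69
\end{abstract}

\section{Introduction}

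A method of ranking from paired comparisons can be judged by the axioms it satisfies \citep{CS98,GHL14}, or by its ability to find the true order of the objects in a statistical model \citep{Thu27,Zer29,BT52}. In a round-robin tournament the two approaches agree: the score is characterized by additivity together with some basic properties \citep{You74,NR81}, and it has good statistical properties as well \citep{Hub63,SW18}. This paper asks what remains of the agreement when some comparisons are missing and others are repeated.

Unrestricted additivity is too strong on this domain, since it leaves no room for the strength of the opponents. \citet{Csa15} therefore introduced \emph{result consistency}, which allows only tournaments with the same schedule to be added. He showed that least squares and a suitably parametrized generalized row sum satisfy it, while fair bets and its variants do not, and proposed it as the line separating acceptable methods from doubtful ones. The later impossibility theorem of \citet{Csa19} adds tournaments with different schedules, so it leaves this proposal untouched.

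We calculate what the axiom costs. Results are generated independently by a fixed smooth nonlinear model with bounded strengths, the schedule is connected and given in advance, and there are at least three objects. Orders of magnitude are meant up to factors depending only on the model. The findings are as follows:
\begin{itemize}
\item \textbf{Share of misranked pairs}: for independent uniform strengths, the least expected error of a result consistent method has the order of an explicit index of the schedule (Theorem~\ref{T1}). This holds for any finite number of matches. If each of the $n$ objects meets $d\le n/2$ opponents, $m$ times each, then the order is $1/\sqrt d$ for all $m$, and it is attained by the score (Corollary~\ref{C1}).
\item \textbf{Size of the mistakes}: if the schedule is replicated without limit, the best threshold above which all differences of strength are detected has order $1-1/\gamma^*$, where $\gamma^*$ is the fractional domination number of the comparison graph (Theorem~\ref{T2}).
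\item \textbf{Boundary of possibility}: result consistency is compatible with convergence to the true ranking if and only if some object meets all the others. The same boundary appears if only ties must be preserved, and expected results must be ranked correctly (Theorem~\ref{T3}).
\item \textbf{Maximum likelihood}: the Bradley--Terry ranking is result consistent if and only if the numbers of matches have the product form $m_{ij}=\pi_i\pi_j$, or the comparison graph is a star (Proposition~\ref{P3}).
\end{itemize}
Without the axiom, both kinds of error vanish under replication of any connected schedule, so the loss is due to additivity alone. The lower bounds assume neither neutrality, nor continuity, nor linearity, and the method may be designed with full knowledge of the model.

The closest statistical work is that of \citet{PMMWC20}. They study permutation-based models with one comparison on each edge of a fixed graph, and bound the error of counting methods, for randomly placed objects, by the average inverse square root of the degrees. Our upper bound is of the same kind. The main novelty is the matching lower bound, which is derived from an axiom and persists where the strengths could be estimated perfectly. \citet{RA14} examine the convergence of particular methods, and \citet{Sze26} compares rankings by points with rankings by ordinal models. \citet{NPP20} show that maximum likelihood may reverse a pair when two datasets are merged; here the schedules on which this can happen under replication are identified for the Bradley--Terry model.

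Two tools come from earlier characterizations. Deriving separating hyperplanes from additivity is the method of \citet{Smi73} and \citet{You75}, and linking the hyperplanes of three objects by transitivity is central in \citet{GS03}. We need an approximate form of the latter step, with constants independent of the number of objects.

Section~\ref{S2} gives the setting, the axioms and the measures of accuracy. Section~\ref{S3} describes the structure of a result consistent method that makes few mistakes. The main results are proved in Section~\ref{S4} and summarized in Section~\ref{S5}.

\section{Preliminaries}\label{S2}

\subsection{Notations}

Let $N=\{X_1,\dots,X_n\}$, $n\ge3$, be the set of objects, often identified with their indices. A \emph{ranking problem} $(N,A,M)$ has a symmetric \emph{matches matrix}, or \emph{schedule}, $M=(m_{ij})$ of nonnegative integers with zero diagonal, and a real skew-symmetric \emph{results matrix} $A=(a_{ij})$ with $|a_{ij}|\le m_{ij}$. A \emph{scoring method} $f$ assigns a vector of $\mathbb R^n$ to each ranking problem, a higher rating being better.

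The \emph{comparison graph} joins $i$ and $j$ if $m_{ij}>0$. It is assumed to be connected throughout. Let $N_i$ consist of $i$ and its opponents, let $\bar N_i$ be the complement of $N_i$, and put $n_i=|N_i|$. Object $i$ is \emph{universal} if $\bar N_i$ is empty. The Laplacian matrix $L$ has off-diagonal entries $-m_{ij}$ and diagonal entries $m_i=\sum_jm_{ij}$. For a vector $\beta$ and a set $K$, write $\beta(K)=\sum_{k\in K}\beta_k$.

The matrix $R$ of \emph{average results} has $r_{ij}=a_{ij}/m_{ij}$ on the edges and zeros elsewhere. For a given graph these matrices form a cube $\Q$, centred at the zero matrix $O$, with one coordinate for each edge. If two problems with the same schedule are added, the new average results are the midpoint of the old ones.

\subsection{Axioms of additivity}

Both definitions concern all pairs of objects and all pairs of problems $(N,A,tM)$ and $(N,A',tM)$, where $t$ is a positive integer. Their sum is $(N,A+A',2tM)$.

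\begin{definition}
\emph{Result consistency} ($RCS$) \citep{Csa15}: Method $f$ is \emph{result consistent on $M$} if $f_i\ge f_j$ in both problems implies $f_i\ge f_j$ in their sum, with strict inequality whenever one of the two original inequalities is strict.
\end{definition}

\begin{definition}
\emph{Result equality preservation} ($REP$): Method $f$ satisfies \emph{$REP$ on $M$} if $f_i=f_j$ in both problems implies $f_i=f_j$ in their sum.
\end{definition}

$REP$ is a common weakening of $RCS$ and of equality preservation, the other additivity axiom introduced by \citet{Csa15}.

\subsection{Accuracy of ranking methods}

A \emph{model} is an odd, continuously differentiable function $F:[-1,1]\to(-1,1)$ with $F'>0$ that is \emph{not linear}. The objects have strengths $\theta\in[0,1]^n$. Given $\theta$, all matches are independent, and a match of $i$ against $j$ contributes $+1$ or $-1$ to $a_{ij}$, with mean $F(\theta_i-\theta_j)$. The expectation of $R$ is denoted by $R(\theta)$.

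The Bradley--Terry model is $F(x)=\tanh(\sigma x/2)$, and the Thurstone model is $F(x)=2\Phi(\sigma x)-1$, where $\sigma>0$ is arbitrary and $\Phi$ is the standard normal distribution function. One model is fixed from now on. Positive constants $c,C,c_0,c_1,\dots$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $F$.

\begin{definition}
\emph{Error}: Let the strengths be independent and uniform on $[0,1]$. A pair is \emph{misranked} if the stronger object is not rated strictly higher. The error $\err(f,M)$ is the expected share of misranked pairs when schedule $M$ is played.
\end{definition}

\begin{definition}
\emph{Resolution}: $\res(f,M)$ is the least $\delta\in[0,1]$ such that, for all $\theta,i,j$ with $\theta_i-\theta_j>\delta$, the probability of $f_i>f_j$ on schedule $tM$ tends to one as $t\to\infty$. The method is \emph{asymptotically correct on $M$} if $\res(f,M)=0$.
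\end{definition}

\begin{definition}
\emph{Exactness}: Method $f$ is \emph{exact on $M$} if $f_i\ge f_j\Leftrightarrow\theta_i\ge\theta_j$ holds in every problem with a schedule $tM$ and average results $R(\theta)$.
\end{definition}

\begin{remark}\label{R1}
Accuracy alone is easy to achieve. Extend $F^{-1}$ continuously to $[-1,1]$, and solve $f_i-f_j=F^{-1}(r_{ij})$ along a spanning tree. This method is exact. By the law of large numbers it is asymptotically correct, and $\err(f,tM)\to0$.
\end{remark}

\begin{example}
Let the comparison graph be the path $X_1,X_2,X_3,X_4$, with ten matches on each edge. The object of lower index wins $9,3,3$ of them in the first season and $3,9,3$ in the second. Both seasons, as well as their sum, consist of expected results of the Bradley--Terry model with $\sigma\ge\ln9$, in which odds multiply along the path. The odds of $X_1$ against $X_4$ are $9\cdot(3/7)^2=81/49$ in each season, but $(3/2)^2\cdot(3/7)=27/28$ in the sum. Every exact method violates $RCS$ here.
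\end{example}

Nonlinearity will be used through the function
\[
\Delta(x,y,z)=F(x-y)+F(y-z)+F(z-x),
\]
which changes sign when two arguments are exchanged. If it vanished identically, $F$ would be a continuous solution of Cauchy's equation, hence linear. So we can fix $x_1>x_2>x_3$ in $[0,1]$ with $\Delta_0=\Delta(x_1,x_2,x_3)\ne0$.

For disjoint sets $K$ and $K'$ of objects, let $\theta^{s,t}$ equal $s$ on $K$, $t$ on $K'$, and $x_2$ elsewhere. Checking each type of edge gives
\begin{equation}\label{mixed}
R(\theta^{x_1,x_2})+R(\theta^{x_2,x_3})-R(\theta^{x_1,x_3})=\Delta_0E^{K,K'},
\end{equation}
where the skew-symmetric matrix $E^{K,K'}$ is $1$ on the edges from $K$ to $K'$, and is zero on the edges not joining these sets.

\subsection{Ranking methods}

The \emph{score} is $s_i=\sum_ja_{ij}$. The \emph{least squares} rating $\mathbf q$ solves $L\mathbf q=\mathbf s$ and $\sum_iq_i=0$. The next method tries to measure every object against the same field $\beta$ of opponents, and spreads the weight of the missing opponents evenly.

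\begin{definition}\label{Dbench}
\emph{Benchmark score}: For a probability vector $\beta$ on the objects, let $\beta^i_k=\beta_k+\beta(\bar N_i)/n_i$ if $k\in N_i$, and $\beta^i_k=0$ otherwise. The rating of $X_i$ is $w_i=\sum_k\beta^i_kr_{ik}$.
\end{definition}

A benchmark score is linear in $R$, so it is result consistent on $M$. Using it on the schedules proportional to $M$, and the score on all others, gives a method that is result consistent everywhere.

\begin{definition}
\emph{Maximum likelihood} \citep{Zer29,BT52}: the solution $\mathbf z$ of $\sum_jm_{ij}\tanh\left[(z_i-z_j)/2\right]=s_i$ for all $i$, and $\sum_iz_i=0$.
\end{definition}

This solution exists and is unique if $R$ is in the interior of $\Q$ \citep{Zer29,For57}. It is the same function of $R$ on all multiples of $M$, and it is smooth by the implicit function theorem. In the Bradley--Terry model it equals $\sigma\theta$, up to a common shift, at $R(\theta)$. It is therefore exact and asymptotically correct in that model.

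For a method defined only on the interior of the cube, the axioms are required only there, and $\Q$ stands for this interior. Such methods are allowed everywhere below, except in the statements about $\err$. Their resolution is meaningful because $R$ is interior with probability tending to one.

\section{Implications of result consistency}\label{S3}

In this section $f$ is an arbitrary method that is result consistent on $M$. It will turn out that $f$ can be accurate only if it compares the objects with approximately the same field of opponents.

\subsection{Separation}

\begin{lemma}\label{Lsep}
There are nonzero affine functions $\ell_{ij}=-\ell_{ji}$ on $\Q$ with two properties.
\begin{enumerate}
\item[(a)] If $R$ is rational and $\ell_{ij}(R)>0$, then $f_i\ge f_j$ at $R$ on every schedule $2^sM$, $s\ge0$.
\item[(b)] For distinct $i,j,k$, the functions $\ell_{ij},\ell_{jk},\ell_{ki}$ are not all positive at any point of $\Q$.
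\end{enumerate}
\end{lemma}

\begin{proof}
Adding a problem to itself shows that the ranking at $R$ is the same on all schedules $2^sM$. Break its ties by the indices, and let $U_{ij}$ be the set of rational $R\in\Q$ at which $i$ precedes $j$. The sets $U_{ij}$ and $U_{ji}$ partition the rational points, and both are closed under midpoints by $RCS$.

We show that they are closed under rational convex combinations. Let $R_0,R_1\in U_{ij}$, and let $J$ be the set of rational $t\in[0,1]$ with $(1-t)R_0+tR_1\in U_{ji}$. It contains no dyadic number. If $x,y\in J$, $a\in[0,1]$ is dyadic, and $x+y-a\in[0,1]$, then $x+y-a\in J$. Otherwise $(x+y)/2$ would be a midpoint both of two members and of two non-members of $J$. Now suppose that $x\in J$ has denominator $h$, and choose $a$ sufficiently close to $x$. Repeating the step $h-1$ times puts the dyadic number $hx-(h-1)a$ into $J$. Thus $J$ is empty.

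A feasible system of linear inequalities with rational data has a rational solution, so the real convex hulls of $U_{ij}$ and $U_{ji}$ are disjoint. There is therefore a nonzero affine $\ell_{ij}$ that is nonnegative on $U_{ij}$ and nonpositive on $U_{ji}$; a constant will do if one set is empty. This gives (a). If (b) failed, it would fail at a rational point, where the tie-broken ranking would contain a cycle.
\end{proof}

Write an affine function, and its value at the expected results, as
\[
\ell(R)=b_0+\sum_{k<l}b_{kl}r_{kl},\qquad\varphi(\theta)=\ell(R(\theta)).
\]
The coefficients are extended to a skew-symmetric matrix that vanishes off the edges. Its $k$th row is $b_{k\cdot}$, and the sum of this row is $v_k$.

Two cases are treated in parallel. In the \emph{average case}, $\|\varphi\|=(\E\varphi^2)^{1/2}$ for uniform $\theta$, and $p=2$. In the \emph{worst case}, $\|\varphi\|=\max_\theta|\varphi(\theta)|$ and $p=1$.

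\begin{lemma}\label{Lnorm}
In both cases, on any graph and for any affine function,
\begin{equation}\label{rows}
|b_0|+|v_k|+\|b_{k\cdot}\|_p\le C\|\varphi\|\qquad\text{for all }k.
\end{equation}
In the average case, furthermore,
\begin{equation}\label{moments}
\|\varphi\|^2\asymp b_0^2+\sum_kv_k^2+\sum_{k<l}b_{kl}^2
\qquad\text{and}\qquad
\Prob\left(|\varphi|\ge\|\varphi\|/2\right)\ge c_1.
\end{equation}
\end{lemma}

\begin{proof}
In the worst case, $b_0$ is the value of $\varphi$ at equal strengths. Identity \eqref{mixed} with $K=\{k\}$ gives $|\Delta_0\sum_{l\in K'}b_{kl}|\le4\|\varphi\|$. Apply this to the positive and to the negative entries of the row.

In the average case we use the decomposition of \citet{Hoe48}. Put $g(x)=\int_0^1F(x-y)\,dy$ and $H(x,y)=F(x-y)-g(x)+g(y)$. The function $g$ is strictly increasing and has mean zero. The integral of $H$ in either variable is zero, and $H\not\equiv0$ because $\Delta_0\ne0$. The terms of
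\begin{equation}\label{hoeff}
\varphi=b_0+\sum_kv_kg(\theta_k)+\sum_{k<l}b_{kl}H(\theta_k,\theta_l)
\end{equation}
are orthogonal. This proves the first part of \eqref{moments}, and hence \eqref{rows}.

The first sum in \eqref{hoeff} has independent centred terms and $g$ is bounded, so its fourth moment is $O((\sum v_k^2)^2)$. In the fourth moment of the second sum, a product has mean zero if some object occurs in only one factor. The remaining products correspond to two doubled edges (possibly equal), a triangle with a doubled edge, or a cycle of length four. By the Cauchy--Schwarz inequality, each type contributes $O((\sum b_{kl}^2)^2)$. Thus $\E\varphi^4\le C\|\varphi\|^4$, and the Paley--Zygmund inequality completes the proof.
\end{proof}

\subsection{A single pair of objects}

Let $e_{ij}$ be the probability that $f$ misranks the pair $i,j$ on $M$ in the average case, and let $e_{ij}=\res(f,M)$ in the worst case. Fix a pair and take $\ell=\ell_{ij}$. Note that $\|\varphi\|>0$ by \eqref{rows}.

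Let $\varphi^0$ be obtained from $\varphi$ by substituting $\theta_j$ for $\theta_i$. It has the same form as $\varphi$, on the graph in which $i$ and $j$ are merged. The merged object has coefficients $b_{ik}+b_{jk}$ and row sum $v_i+v_j$. The constant term, the other coefficients and the other row sums do not change. In particular, Lemma~\ref{Lnorm} applies to $\varphi^0$. Finally, define $V\ge0$ by $V^2=\sum b_{kl}^2/m_{kl}$, where the sum runs over the edges.

\begin{lemma}\label{Lpair}
There is a constant $e_0>0$ such that, in both cases, $e_{ij}\le e_0$ implies
\[
\|\varphi^0\|\le Ce_{ij}\|\varphi\|\qquad\text{and}\qquad\|\varphi\|\le C(v_i-v_j).
\]
In the average case it also implies $V\le Ce_{ij}\|\varphi\|$.
\end{lemma}

\begin{proof}
\emph{Worst case.} Let $\delta=e_{ij}<x_1-x_2$. Lemma~\ref{Lsep}(a), the law of large numbers and continuity show that $\varphi\ge0$ if $\theta_i-\theta_j\ge\delta$, and $\varphi\le0$ if $\theta_j-\theta_i\ge\delta$. By \eqref{rows}, every partial derivative of $\varphi$ is $O(\|\varphi\|)$. From a point with $\theta_i=\theta_j$, either region can be reached by moving these two coordinates a total distance of $\delta$. Hence $\|\varphi^0\|\le C\delta\|\varphi\|$.

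For the second inequality, use the identity
\begin{equation}\label{split}
\varphi=\varphi^0+v_iF(\theta_i-\theta_j)-\sum_{k\ne i,j}b_{ik}\Delta(\theta_i,\theta_j,\theta_k).
\end{equation}
Let $K$ be a set of objects other than $i$ and $j$. First take $\theta_i=x_1$, strength $x_3$ on $K$, and strength $x_2$ for all other objects, including $j$. Then exchange the roles of $x_2$ and $x_3$. Since $\varphi\ge0$ at both points,
\[
\Delta_0\sum_{k\in K}b_{ik}\le\|\varphi^0\|+v_iF(x_1-x_2),\qquad
-\Delta_0\sum_{k\in K}b_{ik}\le\|\varphi^0\|+v_iF(x_1-x_3).
\]
The choice $K=\emptyset$ gives $v_i\ge-C\|\varphi^0\|$. Choosing the positive and then the negative entries gives $\sum_{k\ne i,j}|b_{ik}|\le C(\|\varphi^0\|+\max\{v_i,0\})$. By \eqref{split}, $\|\varphi\|$ satisfies a bound of the same form. For small $\delta$ the term $\|\varphi^0\|$ can be absorbed, so $\|\varphi\|\le Cv_i$. Moreover, $|v_i+v_j|\le C\|\varphi^0\|\le C\delta v_i$, so $v_i-v_j\ge v_i$ for small $\delta$.

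\emph{Average case.} Write $\ell(R)=\varphi(\theta)+\xi$. Given $\theta$, the noise $\xi$ is a sum of independent centred terms, one for each match. Its variance lies between $[1-F(1)^2]V^2$ and $V^2$, and its fourth moment is $O(V^4)$. By H\"older's inequality, its positive and negative parts both have mean at least $cV$. By the Paley--Zygmund inequality, each of the events $\xi\ge c_0V$ and $\xi\le-c_0V$ has conditional probability at least $c_0$. The observed $R$ is rational, so Lemma~\ref{Lsep}(a) yields
\begin{equation}\label{noise}
e_{ij}\ge c_0e',\qquad\text{where}\quad e'=\Prob\left[\varphi\sgn(\theta_i-\theta_j)<c_0V\right].
\end{equation}

Put $\eta=\|\varphi^0\|/2+c_0V$, which is $O(\|\varphi\|)$ by \eqref{moments}. We claim that $\eta\le Ce'\|\varphi\|$, and may assume $\eta>0$. Let $h=c_2\eta/\|\varphi\|$, and
\[
Z=\int_{[\theta_j-h,\,\theta_j+h]\cap[0,1]}\Big|\sum_kb_{ik}F'(x-\theta_k)\Big|\,dx.
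\]
This variable does not depend on $\theta_i$, and it bounds $|\varphi-\varphi^0|$ when $|\theta_i-\theta_j|\le h$. Given $\theta_j$ and $x$, the sum in the integrand has mean $O(|b_{ij}|+|v_i|)$ and standard deviation $O(\|b_{i\cdot}\|_2)$. Thus $\E Z\le Ch\|\varphi\|=Cc_2\eta$.

Choose $c_2$ so small that $\Prob(Z\ge\eta)\le c_1/4$ and $2h\le c_1/4$. By \eqref{moments} applied to $\varphi^0$, the conditions
\[
|\varphi^0|\ge\|\varphi^0\|/2,\qquad Z<\eta,\qquad h\le\theta_j\le1-h
\]
hold together with probability at least $c_1/2$. None of them involves $\theta_i$. When they hold, $\varphi\sgn(\theta_i-\theta_j)\le-|\varphi^0|+Z<c_0V$ for all $\theta_i$ in one of the intervals $(\theta_j-h,\theta_j)$ and $(\theta_j,\theta_j+h)$. So $e'\ge c_1h/2$, proving the claim. Together with \eqref{noise}, this gives the bounds on $\|\varphi^0\|$ and $V$.

Finally, $\alpha=\E[g(\theta_i)\theta_i]$ is a positive constant, and \eqref{hoeff} implies
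\[
\alpha(v_i-v_j)=\E\left[\varphi\cdot(\theta_i-\theta_j)\right]\ge\E\left[|\varphi|\,|\theta_i-\theta_j|\right]-2\|\varphi\|\sqrt{e'}.
\]
With probability at least $c_1/2$, both $|\varphi|\ge\|\varphi\|/2$ and $|\theta_i-\theta_j|\ge c_1/4$. The right-hand side is therefore at least $(c_1^2/16-2\sqrt{e'})\|\varphi\|$, which suffices if $e_0$ is small.
\end{proof}

\subsection{Connection of the pairs}

Lemma~\ref{Lpair} says that an accurate comparison of two objects uses essentially their own results, with nearly equal weights for the same opponent. Transitivity forces different pairs to share these weights.

Fix any three objects, labelled $1,2,3$. Let $S_i=\{1,2,3,i\}$, and let $\varepsilon_i$ be the sum of $e_{jk}$ over the unordered pairs in $S_i$.

\begin{proposition}\label{P1}
In each case there is a vector $u\in\mathbb R^n$ with the following property for all $i$ such that $\varepsilon_i\le e_0$.
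\begin{enumerate}
\item[(a)] In the average case,
\[
\sum_{k\ne i}\frac{u_k^2}{1+m_{ik}}\le C\varepsilon_i^2\qquad\text{and}\qquad\sum_{k\in N_i}|u_k|\ge1-C\varepsilon_i\sqrt{n_i}.
\]
\item[(b)] In the worst case, $\sum_{k\in\bar N_i}|u_k|\le C\varepsilon_i$ and $\sum_{k\in N_i}|u_k|\ge1-C\varepsilon_i$.
\end{enumerate}
If $\res(f,M)=0$, then the vector in (b) has sum one, and every $\ell_{ij}$ is a positive multiple of $\sum_ku_k(r_{ik}-r_{jk})$.
\end{proposition}

\begin{proof}
Superscripts will indicate the pair. Whenever $e_{ij}\le e_0$, multiply $\ell_{ij}$ by a positive number so that $v^{ij}_i-v^{ij}_j=2$. This preserves $\ell_{ji}=-\ell_{ij}$ and Lemma~\ref{Lsep}. Lemma~\ref{Lpair} now gives $\|\varphi^{ij}\|\le C$. Together with \eqref{rows} for the merged graph, it also gives, for all $k\ne i,j$,
\begin{gather}
|b^{ij}_0|+|v^{ij}_i-1|+|v^{ij}_j+1|+|v^{ij}_k|=O(e_{ij}),\label{G1}\\
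\big\|(b^{ij}_{il}+b^{ij}_{jl})_{l\ne i,j}\big\|_p+\big\|(b^{ij}_{kl})_{l\ne i,j}\big\|_p=O(e_{ij}).\label{G2}
\end{gather}

Consider a triple $i,j,k$ with $\varepsilon=e_{ij}+e_{jk}+e_{ki}\le e_0$. By Lemma~\ref{Lsep}(b) and the minimax theorem, some convex combination $\lambda_1\ell_{ij}+\lambda_2\ell_{jk}+\lambda_3\ell_{ki}$ is nonpositive on $\Q$. As $\Q=-\Q$, its absolute value on $\Q$ is at most twice that of its constant term, hence $O(\varepsilon)$. By \eqref{rows}, its row sums are $O(\varepsilon)$. Rows $i$ and $j$, together with \eqref{G1}, show that each $\lambda$ is $1/3+O(\varepsilon)$. Consequently,
\begin{equation}\label{triple}
\|\varphi^{ij}+\varphi^{jk}+\varphi^{ki}\|=O(\varepsilon).
\end{equation}

Let $y^{ij}$ denote row $i$ of $b^{ij}$. Apply \eqref{rows} to row $i$ of the sum in \eqref{triple}, and use \eqref{G2}. With errors $O(\varepsilon)$ in the $p$-norm, we obtain
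\begin{equation}\label{moves}
y^{ij}\approx y^{ji}\ \text{ outside }\{i,j\},\qquad
y^{ij}\approx y^{ik}\ \text{ outside }\{i,j,k\},\qquad
y^{ij}_j\approx y^{ik}_j+y^{jk}_i.
\end{equation}

We may assume that some $\varepsilon_i$ is at most $e_0$. Define $u_1=y^{23}_1$, $u_2=y^{13}_2$, and $u_l=y^{12}_l$ for $l\ge3$. If $\varepsilon_i\le e_0$ and $j\in S_i\setminus\{i\}$, then
\begin{equation}\label{common}
\big\|(y^{ij}_l-u_l)_{l\ne i,j}\big\|_p=O(\varepsilon_i),\qquad y^{ij}_j=u_i+u_j+O(\varepsilon_i).
\end{equation}
Indeed, any ordered pair in $S_i$ can be turned into $(1,2)$ by boundedly many moves of the first two types in \eqref{moves}, which deals with the coordinates outside $S_i$. For a coordinate $l\in S_i$, make the moves within $S_i\setminus\{l\}$, ending at the pair that defines $u_l$. This proves the first estimate for every ordered pair in $S_i$. The second follows from the last relation in \eqref{moves}.

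The row $y^{ij}$ vanishes on $\bar N_i$. In the average case, the bound on $V$ in Lemma~\ref{Lpair} also gives $\sum_{l\in N_i\setminus\{i\}}(y^{ij}_l)^2/m_{il}=O(\varepsilon_i^2)$. Using \eqref{common} with two different choices of $j$ covers every coordinate $l\ne i$, and proves the first inequalities of (a) and (b). The second ones follow from \eqref{common} and
\[
\sum_{l\in N_i\setminus\{i\}}y^{ij}_l=v^{ij}_i=1+O(\varepsilon_i),
\]
with the Cauchy--Schwarz inequality in the average case.

If $\res(f,M)=0$, all errors in the worst case vanish. Then \eqref{G1}, \eqref{G2} and \eqref{common} give $\sum_ku_k=1$ and $\ell_{i1}=\sum_ku_k(r_{ik}-r_{1k})$ for all $i\ne1$. For the other pairs, $\ell_{ij}=\ell_{i1}-\ell_{j1}$ by \eqref{triple}.
\end{proof}

\section{Additivity and accuracy}\label{S4}

\subsection{The share of misranked pairs}

For a probability vector $\beta$ on the objects, put
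\[
\rho_i(\beta)=\left(\sum_{k\ne i}\frac{\beta_k^2}{1+m_{ik}}+\frac{\beta(\bar N_i)^2}{n_i}\right)^{1/2},
\qquad\text{and let}\qquad
\kappa(M)=\min_\beta\frac1n\sum_{i=1}^n\rho_i(\beta).
\]
The index $\kappa(M)$ is the value of a convex programme that involves only the schedule.

\begin{theorem}\label{T1}
There are constants $c,C>0$, depending only on the model $F$, such that the following holds for every connected schedule $M$ with $n\ge3$. Every method $f$ that is result consistent on $M$ has $\err(f,M)\ge c\,\kappa(M)$, and some benchmark score has error at most $C\kappa(M)$.
\end{theorem}

\begin{proof}
\emph{Lower bound.} If the three objects in Proposition~\ref{P1} are chosen at random, the expectation of $\frac1n\sum_i\varepsilon_i$ is at most $6\err(f,M)$. Fix a choice that meets this bound. It is enough to find $\beta$ with $\rho_i(\beta)=O(\varepsilon_i)$ for all $i$. This is automatic if $\varepsilon_i>e_0$, because $\rho_i\le\sqrt2$. So consider only the objects with $\varepsilon_i\le e_0$.

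Call such an object \emph{heavy} if $\sum_{k\in N_i}|u_k|\ge1/2$. The others satisfy $1/n_i=O(\varepsilon_i^2)$ by Proposition~\ref{P1}(a). If no object is heavy, the uniform vector works, since it has $\rho_i^2\le2/n_i$.

Otherwise let $\omega>0$ be the largest number such that the values $|u_k|\ge\omega$ add up to at least $1/4$. Let $\beta$ be proportional to $|u_k|$ on these coordinates and zero elsewhere. Then $\beta_k\le4|u_k|$, so the first term of $\rho_i^2$ is $O(\varepsilon_i^2)$. If $i$ is not heavy, the second term is at most $1/n_i=O(\varepsilon_i^2)$. If $i$ is heavy, then $1/2\le1/4+n_i\omega$, because the values $|u_k|>\omega$ add up to less than $1/4$. Hence
\[
\frac{\beta(\bar N_i)^2}{n_i}\le\frac{\beta(\bar N_i)}{n_i}\le\frac4{n_i\omega}\sum_{k\in\bar N_i}u_k^2\le16\sum_{k\in\bar N_i}u_k^2=O(\varepsilon_i^2).
\]

\emph{Upper bound.} Take any $\beta$, and let $G(x)=\sum_k\beta_kF(x-\theta_k)$. Then $G'\ge\lambda$, where $\lambda=\min F'>0$. The benchmark score is $w_i=G(\theta_i)+D_i$, where
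\begin{equation}\label{bias}
D_i=\sum_k(\beta^i_k-\beta_k)F(\theta_i-\theta_k)+\sum_{k\in N_i\setminus\{i\}}\beta^i_k\left[r_{ik}-F(\theta_i-\theta_k)\right].
\end{equation}
The vector $\beta^i-\beta$ has sum zero and Euclidean norm at most $\rho_i$. Given $\theta_i$ and $\theta_j$, the variables $F(\theta_i-\theta_k)$, $k\ne i,j$, are independent and have the same mean. So the first sum has conditional mean at most $3\rho_i$ in absolute value, and conditional variance at most $\rho_i^2$. Given $\theta$, the second sum is centred, with variance at most $\sum_{k\in N_i\setminus\{i\}}(\beta^i_k)^2/m_{ik}\le4\rho_i^2$. Thus $\E[D_i^2\mid\theta_i,\theta_j]\le14\rho_i^2$.

The pair $i,j$ can be misranked only if $|D_i|+|D_j|\ge\lambda|\theta_i-\theta_j|$. By Markov's inequality, this has probability at most
\[
\E\min\left\{1,\frac{C(\rho_i+\rho_j)^2}{(\theta_i-\theta_j)^2}\right\}=O(\rho_i+\rho_j).
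\]
Average over the pairs, and choose a minimizing $\beta$.
\end{proof}

\begin{corollary}\label{C1}
Let $M$ be a connected schedule in which every object has $d$ opponents and meets each of them $m$ times. The least error of a result consistent method and the error of the score both have the order of
\[
\kappa(M)=\left(\frac1{d+1}-\frac1n+\frac d{(m+1)n^2}\right)^{1/2}.
\]
If $d\le n/2$, this order is $1/\sqrt d$, uniformly in $m$ and $n$.
\end{corollary}

\begin{proof}
Let $h=n-1-d$. By the Cauchy--Schwarz inequality,
\[
\rho_i(\beta)\ge\left[\frac{\beta(N_i\setminus\{i\})^2}{(m+1)d}+\beta(\bar N_i)^2\left(\frac1h+\frac1{d+1}\right)\right]^{1/2},
\]
where the second term is omitted if $h=0$. Equality holds for uniform $\beta$. The right-hand side is convex in the two masses, whose averages over $i$ are $d/n$ and $h/n$ for every $\beta$. So the uniform vector is optimal, which gives the formula. Its benchmark score is $s_i/[m(d+1)]$. The last statement follows since connectedness forces $d\ge2$.
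\end{proof}

On these schedules, no result consistent correction for the strength of the opponents improves on the score by more than a constant factor. If $d\le n/2$, the same is true of playing more matches, although the error of the method in Remark~\ref{R1} tends to zero.

\subsection{The size of the mistakes}

The \emph{fractional domination number} $\gamma^*$ of the comparison graph is the minimum of $\sum_kx_k$ over the nonnegative vectors with $x(N_i)\ge1$ for all $i$. Rescaling these to probability vectors gives
\begin{equation}\label{dom}
1-\frac1{\gamma^*}=\min_\beta\max_i\beta(\bar N_i).
\end{equation}
This number is zero if and only if there is a universal object. It equals $1-(d+1)/n$ if every object has $d$ opponents.

\begin{theorem}\label{T2}
There are constants $c,C>0$, depending only on the model $F$, such that the following holds for every connected schedule $M$ with $n\ge3$. Every method $f$ that is result consistent on $M$ has $\res(f,M)\ge c\,(1-1/\gamma^*)$, and some benchmark score has resolution at most $C(1-1/\gamma^*)$.
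\end{theorem}

\begin{proof}
Let $\delta=\res(f,M)$. Since $1-1/\gamma^*\le1$, we may assume that $\delta$ is below a small constant. All $\varepsilon_i$ are at most $6\delta$, so Proposition~\ref{P1}(b) gives $\|u\|_1\ge1/2$. The vector $\beta_k=|u_k|/\|u\|_1$ then has $\beta(\bar N_i)=O(\delta)$ for every $i$. The lower bound follows from \eqref{dom}.

Conversely, let $\beta$ be optimal in \eqref{dom}. The second sum in \eqref{bias} tends to zero in probability under replication. The absolute value of the first is at most $\|\beta^i-\beta\|_1=2\beta(\bar N_i)$. So the resolution is at most $4(1-1/\gamma^*)/\min F'$.
\end{proof}

\subsection{The boundary of possibility}

Theorem~\ref{T2} identifies the schedules on which result consistency allows convergence to the true ranking. The next result adds that, for exact methods, nothing is gained by preserving ties only.

\begin{theorem}\label{T3}
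For every model $F$ and every connected schedule $M$ with $n\ge3$, the following are equivalent:
\begin{enumerate}
\item[(a)] some object is universal;
\item[(b)] some method is asymptotically correct and satisfies $RCS$ on $M$;
\item[(c)] some method is exact and satisfies $REP$ on $M$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $k$ is universal, then $f_i=r_{ik}$ has all the properties in (b) and (c). Theorem~\ref{T2} shows that (b) implies (a). It remains to derive a contradiction when $f$ is as in (c) and no object is universal.

\emph{Forced ties.} Let $T_{ij}$ be the set of $R$ at which $f_i=f_j$ on $2^sM$ for all large $s$. It is closed under midpoints by $REP$. It contains every $R(\theta)$ with $\theta_i=\theta_j$, in particular $O$. Let $W_{ij}$ be the set of matrices $B$ such that $2^{-s}B\in T_{ij}$ for all large $s$. Then $W_{ij}$ contains $T_{ij}$, is closed under addition, and satisfies $W_{ij}\cap W_{jk}\subseteq W_{ik}$. Replacing each $\theta_k$ by $1-\theta_k$ changes the sign of $R(\theta)$, so $W_{ij}$ contains the group generated by the matrices $R(\theta)$ with $\theta_i=\theta_j$.

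Apply \eqref{mixed} with $K$ and $K'$ chosen from $\{i,j\}$ and the remaining singletons. It follows that, for every integer skew-symmetric matrix $B$ supported on the edges,
\begin{equation}\label{ties}
B_{ik}=B_{jk}\ \text{ for all }k\in N_i\cap N_j\quad\Longrightarrow\quad|\Delta_0|B\in W_{ij}.
\end{equation}

\emph{A circular arrangement.} The complement of the comparison graph has no isolated vertex. A minimal set of its edges covering all objects is a disjoint union of stars. Give the centres of these stars distinct positions in $[0,1/2)$, and place the leaves of each star $1/2$ to the right of its centre. Relabel the objects so that their positions satisfy $t_1\le\dots\le t_n$. For each $k$, the opposite position $t_k^*=t_k\pm1/2\in[0,1)$ is occupied, and only by members of $\bar N_k$.

Let $\psi(x)$ be $1$ for $x>1/2$, $-1$ for $x<-1/2$, and $0$ otherwise. Put $B_{ik}=\psi(t_i-t_k)$ on the edges and zero elsewhere. On $[0,1)$, the function $t\mapsto\psi(t-t_k)$ is constant on either side of $t_k^*$, and it is larger by one on the right.

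If $k\in N_i\cap N_{i+1}$, neither $t_i$ nor $t_{i+1}$ equals $t_k^*$, and no occupied position lies strictly between them. Hence $B_{ik}=B_{i+1,k}$. By \eqref{ties}, $|\Delta_0|B$ belongs to every $W_{i,i+1}$, and therefore to $W_{1n}$. On the other hand, if $k\in N_1\cap N_n$, then $t_1<t_k^*<t_n$, so $B_{nk}-B_{1k}=1$.

Let $B'=E^{K,K'}$ with $K=\{n\}$ and $K'=\{1,\dots,n-1\}$. It also satisfies $B'_{nk}-B'_{1k}=1$ on $N_1\cap N_n$. Thus $|\Delta_0|(B'-B)\in W_{1n}$ by \eqref{ties}, and addition gives $|\Delta_0|B'\in W_{1n}$. So $2^{-s}|\Delta_0|B'\in T_{1n}$ for large $s$. But this matrix is $R(\theta)$ with $\theta_n=F^{-1}(2^{-s}|\Delta_0|)>0$ and all other strengths zero. The tie between $X_1$ and $X_n$ contradicts exactness.
\end{proof}

Even when a universal object exists, little freedom is left.

\begin{proposition}\label{P2}
Let $f$ be result consistent and asymptotically correct on $M$. There are real weights $u_k$ with sum one, vanishing outside the universal objects, such that
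\[
\sum_ku_kr_{ik}>\sum_ku_kr_{jk}\quad\Longrightarrow\quad f_i(N,A,M)>f_j(N,A,M)
\]
for all $i,j$ and all rational results.
\end{proposition}

\begin{proof}
Proposition~\ref{P1} provides the weights, and Lemma~\ref{Lsep}(a) gives $f_i\ge f_j$. Suppose that equality holds at such a rational $R$. By asymptotic correctness along the schedules $2^sM$, there is a rational $R'$ with $f_j>f_i$. By $RCS$, $f_j>f_i$ at every point $(1-2^{-s})R+2^{-s}R'$. These points eventually satisfy the assumed strict inequality, a contradiction.
\end{proof}

\citet{Csa15} observed that $RCS$, even with neutrality and symmetry, does not make the order of two objects independent of the results between the others. Proposition~\ref{P2} shows that it does so together with asymptotic correctness, for rational results and apart from the breaking of ties.

\subsection{The maximum likelihood method}

Call $M$ a \emph{product schedule} if $m_{ij}=\pi_i\pi_j$ for all $i\ne j$ with some positive real numbers $\pi_i$. Round-robin tournaments are examples. Call it a \emph{star} if one object takes part in every match.

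\begin{proposition}\label{P3}
The maximum likelihood method is result consistent on a connected schedule $M$ if and only if $M$ is a product schedule or a star.
\end{proposition}

\begin{proof}
Sufficiency follows the classical argument for round-robin tournaments \citep{Zer29,For57}. On a product schedule the defining equations read
\[
\sum_k\pi_kr_{ik}=\sum_k\pi_k\tanh\left[(z_i-z_k)/2\right].
\]
The right-hand side is the same strictly increasing function of $z_i$ for every $i$, so the objects are ranked by the left-hand side. On a star with centre $k$, they are ranked by $r_{ik}=\tanh[(z_i-z_k)/2]$. Both ratings are linear in $R$.

For necessity, apply Proposition~\ref{P2} in the Bradley--Terry model, and put $w_i=\sum_ku_kr_{ik}$. Differentiating the defining equations at $O$ gives $\mathbf z(tR)=2t\,\mathbf q(R)+o(t)$. Hence $w_i>w_j$ implies $q_i\ge q_j$, first for rational and then for all $R$. So the linear function $q_i-q_j$ is a multiple of $w_i-w_j$. Both equal $y_i-y_j$ when $r_{kl}=y_k-y_l$ on the edges, so they coincide. Thus $L\mathbf w=\mathbf s$ identically in $R$.

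The coefficient of $r_{ik}$ in row $i$ gives
\[
m_iu_k=m_{ik}(1-u_i)\qquad\text{for all }k\ne i.
\]
This holds for non-opponents too, since then $u_k=m_{ik}=0$. If some $u_i=1$, all other weights vanish, and the equations give $m_{kl}=0$ for $k,l\ne i$. Then $M$ is a star. Otherwise $m_{ik}=\nu_iu_k$, where $\nu_i=m_i/(1-u_i)\ne0$. Symmetry of $M$ implies $u=\mu\nu$ for some $\mu\ne0$, so $m_{ik}=|\mu|\,|\nu_i|\,|\nu_k|$ is a product schedule.
\end{proof}

\section{Conclusions}\label{S5}

Table~\ref{Tab} summarizes how the consequences of result consistency depend on the schedule. If no object meets all the others, a user who accepts a nonlinear model has to choose between two defects. Either the order of a pair may change when two seasons are added, or some pairs cannot be ranked reliably from any number of seasons. Theorems~\ref{T1} and~\ref{T2} measure the frequency and the size of the second defect.

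\begin{table}[htbp]
\centering
\caption{Result consistency on connected schedules}
\label{Tab}
\medskip
\begin{tabular}{lccc}
\toprule
Schedule & \begin{tabular}{c}Best resolution\\under $RCS$\end{tabular} & \begin{tabular}{c}Exact method\\with $REP$\end{tabular} & \begin{tabular}{c}Max.\ likelihood\\satisfies $RCS$\end{tabular}\\
\midrule
Product or star & $0$ & yes & yes\\
Other, with a universal object & $0$ & yes & no\\
No universal object & $\asymp1-1/\gamma^*$ & no & no\\
\bottomrule
\end{tabular}
\end{table}

Nonlinearity is essential. For a linear $F$, least squares would be result consistent, exact and asymptotically correct on every connected schedule. Our lower constants therefore become small when $F$ is nearly linear, that is, in a closely matched field, and least squares may then beat the score by a large constant factor.

Two questions remain open. One is the best value of the constants for a given model, which would allow a finer comparison of the additive methods. The other concerns Swiss-system tournaments, where the schedule depends on earlier results and the statistical setting used here does not apply.

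\end{document}
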